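# What the box sizes are worth in sequential community mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population is split into $b$ boxes. An agent with a fixed budget samples individuals from boxes of its choice, recognises repeats, and must name the largest community. Jain et al., who introduced this problem, gave several algorithms that use the box sizes. They obtained no better error decay rate from them, and their lower bounds do not apply when the sizes are known. We determine how far this knowledge can improve the rate.

With known sizes, we characterise all achievable decay rates, even for communities spread arbitrarily across boxes, and one sampling rule attains them all. For any partial knowledge of the sizes, the minimax rate at a given winning margin is exactly the value of a finite game. When each community lies in one box, the earlier guarantee improves by a factor that reaches order $b\log b$. In that setting, knowing all the sizes multiplies the minimax rate by exactly $b$, and the best $k\le b$ bits about them multiply it by $\Theta(k)$. Confining each size to an interval as long as the margin gains nothing.

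*Keywords:* mode estimation, fixed budget, side information, error exponents, multi-armed bandits

## 1. Introduction

A population that has to be explored by sampling is seldom completely unknown. An electoral roll gives the number of voters in each district, though not their votes. A catalogue reports how many titles it holds under each broad heading, though not their precise genres.

This paper asks how much such knowledge helps in *community mode estimation*, a problem introduced by Jain, Goenka, Bapna, Karamchandani and Nair [1]. The population is divided into boxes and, separately, into communities. Each query returns a random individual from a chosen box, and the agent can tell when an individual reappears. After a fixed number of queries it must name the largest community.

Jain et al. judge an algorithm by the exponential decay rate of its probability of error. Several of their algorithms take the box sizes as input, including the best performer on two of their datasets. Their theory, however, shows no benefit from this input. The one size-aware algorithm they analyse, ENDS-SR, receives the same guarantee as DS-SR, which ignores the sizes.

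Their lower bounds do not limit the benefit either, because each one that allows identity information changes the size of a box. They also leave open a tight lower bound for several boxes holding several communities each. The later work [2] treats fixed confidence with a single box of unknown size. We know of no earlier lower bound for identity-based sampling with known sizes.

The problem resembles fixed budget best arm identification in multi-armed bandits [4], where exact answers are hard to obtain. Adapting to an unknown instance costs a logarithmic factor [5], and the rate of the best static allocation cannot be attained on all instances [8]. A one-shot allocation game bounds the minimax rate, but the matching algorithm in [6] needs a multi-stage version of that game. A recent elimination schedule attains $11/12$ of the minimax rate for Gaussian arms [7]. In our model a one-shot game is exact. The reason is that an individual who is unseen at the end was unseen at every earlier query.

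We make the following contributions.

- For known sizes, we give matching upper and lower bounds and characterise all achievable rates (Section 3). We also exhibit instances on which DS-SR, DS-PSR and ENDS-SR lose a factor of order $b\log b$.
- For arbitrary partial knowledge of the sizes, we find the exact minimax rate (Section 4). We then evaluate it for approximate sizes, for published totals, and for the best possible $k$-bit summary.
- With one community per box, we prove a lower bound that involves only relabellings of the given instance. It is tight within a factor of two on every instance (Section 5).

Several of our tools are borrowed. The sampling rule of Section 3 is the greedy policy that Chen et al. [3] proved optimal for meeting many distinct individuals, and we bound its running time as in [10]. Lemma 3 extends the shrinking of a community in [1, Theorem 4] to mixtures of instances. Tracking the solution of an allocation game follows [6, 9]. In Section 4.3 we use the polytope of balanced sampling [11], the maximal-link argument from the sunflower literature [12], and zero-error coding by graph colouring [13]. Lower bounds over permutations go back to [4].

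## 2. Problem Formulation

We use the model of [1]. There are $b\ge2$ boxes and $m$ community labels, some of which may be unused. An *instance* is a matrix $D=(d_{ij})$, where $d_{ij}$ counts the members of community $j$ in box $i$. Box $i$ has size $N_i=\sum_j d_{ij}\ge1$, and community $j$ has size $d_j=\sum_i d_{ij}$. Write $\mathbf N=(N_1,\dots,N_b)$ and $N=\sum_iN_i$.

The largest community $h(D)$, called the *mode*, is assumed unique. Its lead over the second largest is the *margin* $\Delta(D)$. An instance is *community-disjoint* if no community meets two boxes.

A query to box $i$ draws one of its members uniformly, with replacement. The agent sees the community of that individual, and whether and when the individual was drawn before. Algorithms may be adaptive, randomised and dependent on the budget $t$. Let $P_e(D)$ be the probability that the final answer $\hat h$ differs from $h(D)$. The *decay rate* on $D$ is $\liminf_{t\to\infty}-\frac1t\log P_e(D)$. Logarithms are natural, and $[a:c]$ denotes the integers from $a$ to $c$.

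Let $S_{ij}(t)$ count the distinct members of community $j$ seen in box $i$ after $t$ queries, and let $s_i(t)=\sum_jS_{ij}(t)$. The *DSM decision rule* of [1] returns a community maximising $\sum_iS_{ij}(t)$. We will repeatedly use the following observation:

$$\text{DSM errs only if at least }\Delta(D)\text{ members of the mode are unseen.}\tag{1}$$

**Remark.** Section 3 gives instance-dependent results, and its algorithm needs neither the margin nor the budget. Section 4 concerns worst-case rates at a margin given to the agent. We do not claim an instance-dependent characterisation when the sizes are wholly unknown.

### Summary of main results

Table 1 lists the worst-case decay rates over community-disjoint instances with margin at least $\Delta$ and boxes of size at most $n$. We write

$$\rho=\log\frac{n}{n-\Delta},\qquad \overline{\log}\,b=\frac12+\sum_{i=2}^b\frac1i,\qquad \log^+z=\max(\log z,0).$$

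*Table 1. Worst-case decay rates, under the conditions stated in Sections 3 and 4.*

| Knowledge of the sizes | Algorithm | Decay rate | Result |
|---|---|---|---|
| All sizes | ENDS-SR [1] | $\rho/(b\,\overline{\log}\,b)$ | Proposition 2 |
| None | optimal | $\rho/b$ | Proposition 10 |
| Each size lies in $[n-r:n]$ | optimal | $\frac\rho b+\frac{b-1}{b}\log^+\frac{n-r}{n-\Delta}$ | Proposition 10 |
| Best $k$ totals | optimal | $(1+O(\Delta/n))\,k\rho/b$ | Theorem 11 |
| Best $k$ bits | optimal | $\Theta(k\rho/b)$ | Theorem 12 |
| All sizes | optimal | $\rho$ | Theorem 1, Proposition 10 |

## 3. Known Size Setting

In this section the agent knows $\mathbf N$. Communities may be spread across the boxes in any way.

### 3.1. Algorithm

The *Least Covered First* (LCF) algorithm always queries a box with the largest unseen fraction $1-s_i/N_i$, and answers with the DSM rule. Its performance is governed by

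$$x(D)=\min\Big\{x\ge0:\ \sum_i\min\big(\lfloor xN_i\rfloor,\ d_{i,h(D)}\big)\ge\Delta(D)\Big\}\in(0,1].$$

This is the least $x$ such that hiding at most a fraction $x$ of each box can erase the lead of the mode. We always have $x(D)\ge\Delta(D)/N$. If the mode lies entirely in box 1, then $x(D)=\Delta(D)/N_1$, however many other boxes there are.

**Theorem 1.** *Let $x\in(0,1]$ and*

$$\mu=\sum_i\sum_{u=\lceil xN_i\rceil}^{N_i}\frac{N_i}{u}\le N\Big(1+\log\frac1x\Big).$$

*After $t\ge\mu$ queries of LCF, the probability that some box has unseen fraction at least $x$ is at most*

$$\Big(\frac t\mu\Big)^{x\mu}\Big(1-x+\frac{x\mu}{t}\Big)^t.\tag{2}$$

*For $x\le x(D)$, this also bounds $P_e(D)$. In particular, LCF has decay rate at least $-\log(1-x(D))$.*

*Proof.* Let $T$ be the number of queries until every unseen fraction is below $x$. Until then, LCF queries only boxes whose unseen fraction is at least $x$. So $T$ is a sum of independent geometric variables, one with success probability $p=u/N_i\ge x$ for each term of $\mu$.

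For $0\le y<x$, such a variable $G$ satisfies

$$\mathbb E(1-y)^{-G}=(1-y/p)^{-1}\le(1-y/x)^{-x/p},$$

by convexity of $z\mapsto-\log(1-z)$. Markov's inequality gives

$$\mathbb P(T>t)\le(1-y)^t(1-y/x)^{-x\mu}.\tag{3}$$

Taking $y=x(1-\mu/t)$ yields (2).

Suppose that LCF errs with $u_i$ individuals unseen in box $i$. By (1), $\sum_i\min(u_i,d_{i,h(D)})\ge\Delta(D)$. Hence $\max_iu_i/N_i\ge x(D)$, and so $T>t$ whenever $x\le x(D)$. ∎

We now compare LCF with the successive rejects algorithms of [1], which apply to community-disjoint instances. DS-SR runs in phases, the first of which queries each box $K_1=\lceil(t-b)/(b\,\overline{\log}\,b)\rceil$ times. Each phase discards a box with the smallest score $\max_jS_{ij}$, breaking ties at random. DS-PSR divides each phase in proportion to the box sizes, and ENDS-SR uses the sizes to rescale the scores.

Suppose the mode has size $d_{11}$ and lies in box 1. Let $c_1$ be the next largest community size in that box, and let $c_2\ge\dots\ge c_b$ be the largest community sizes in the other boxes. By [1, Theorems 10 and 11], DS-SR and ENDS-SR have decay rate at least

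$$\frac1{\overline{\log}\,b}\ \min_{1\le i\le b}\ \frac1{\max(i,2)}\log\frac{N_1}{N_1-d_{11}+c_i}.\tag{4}$$

Since $\max(c_1,c_2)=d_{11}-\Delta(D)$, the rate in Theorem 1 is always between $2\,\overline{\log}\,b$ and $b\,\overline{\log}\,b$ times (4). The next example shows that the algorithms themselves lose the larger factor.

**Proposition 2.** *Consider a community-disjoint instance in which all boxes have size $n$. Suppose the mode lies in box 1 and has size $d+\Delta$, every other box contains a community of size $d$, and all remaining communities have size at most $d$. Then DS-SR, DS-PSR and ENDS-SR have decay rate exactly $\rho/(b\,\overline{\log}\,b)$, whereas LCF has decay rate at least $\rho$.*

*Proof.* With equal box sizes the three algorithms coincide, and (4) equals the stated rate.

For the converse, fix $\Delta$ members of the mode. The first phase misses all of them with probability $e^{-\rho K_1}$. Given this, it sees everyone else with probability tending to one. All $b$ scores then equal $d$, and box 1 is discarded with probability $1/b$.

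The claim about LCF is Theorem 1. ∎

The guarantees already differ at moderate budgets. Take $b=50$, $n=1000$, $d=400$ and $\Delta=10$. Then (2) is below $10^{-35}$ at $t=3\cdot10^5$, while the bound of [1, Theorem 10] exceeds 1 for all $t\le9\cdot10^5$.

### 3.2. Lower Bounds

Our bounds on decay rates all come from one lemma. It assumes nothing about the algorithm or about what the agent knows, provided that this knowledge is the same for all the instances involved.

**Lemma 3.** *Let $S$ be a nonnegative integer matrix with row sums $s_i\ge1$. Let $Q_1,\dots,Q_J$ be finitely supported distributions on instances that dominate $S$ entrywise. Suppose that:*

1. *for each label, there is some $Q_l$ under which that label is never the mode;*
2. *$\mathbb E_{Q_l}\log(N_i/s_i)\le\lambda$ for all $i$ and $l$.*

*Then, for every algorithm and every $t$, some instance in the support of some $Q_l$ has $P_e(D)\ge e^{-\lambda t}/J$.*

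*Proof.* Partition the labels into sets $A_1,\dots,A_J$ so that no label in $A_l$ is ever the mode under $Q_l$. Let $\mathbb P_S$ be the law of the algorithm when its queries are answered from the population $S$. Let $t_i$ be the number of queries to box $i$.

Regard $S$ as a sub-population of $D$, and fix the agent's random choices. A run that draws only members of $S$ has probability $\prod_is_i^{-t_i}$ under $S$ and $\prod_iN_i^{-t_i}$ under $D$. It produces the same observations in both cases. Therefore, for $D$ in the support of $Q_l$,

$$P_e(D)\ge\mathbb E_S\Big[\mathbf 1\{\hat h\in A_l\}\exp\Big(-\sum_it_i\log\frac{N_i}{s_i}\Big)\Big].$$

Average over $D\sim Q_l$ and apply Jensen's inequality inside $\mathbb E_S$. This gives $\mathbb E_{Q_l}P_e(D)\ge e^{-\lambda t}\,\mathbb P_S(\hat h\in A_l)$. Summing over $l$ proves the lemma. ∎

For two instances with the same box sizes, define

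$$\theta(D,D')=\max_i\Big(1-\frac1{N_i}\sum_j\min(d_{ij},d'_{ij})\Big).$$

If their modes differ, then

$$\max\big(P_e(D),P_e(D')\big)\ge\tfrac12\big(1-\theta(D,D')\big)^t.\tag{5}$$

This is trivial when $\theta=1$. Otherwise it is Lemma 3 with $S=\min(D,D')$ and two point masses.

The next theorem has the form of the lower bounds in [1], in that it pairs $D$ with an instance that is no harder. Its exponent equals that of Theorem 1. Its hypothesis says that the runner-up does not nearly fill any box.

**Theorem 4.** *Let community 1 be the mode of $D$, let community 2 be a second largest community, and put $x=x(D)$. Suppose $d_{i2}+\lfloor xN_i\rfloor\le N_i$ for all $i$. Then there is an instance $D'$ with the same box sizes and $x(D')\ge x$ such that, for every algorithm and every $t$,*

$$\max\big(P_e(D),P_e(D')\big)\ge\tfrac12(1-x)^t.$$

*Proof.* In each box $i$, move $u_i=\lfloor xN_i\rfloor$ individuals into community 2, taking as many as possible from community 1. The hypothesis makes this possible. Call the result $D'$.

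By the definition of $x$, community 1 loses at least $\Delta(D)$ members. So every community other than 2 now has size at most $d_2$. Thus $h(D')=2$ and $\Delta(D')\ge\sum_iu_i$.

If $x'<x$, the minimality of $x$ forces $\lfloor x'N_i\rfloor<u_i$ for some $i$. Then $\sum_i\lfloor x'N_i\rfloor<\Delta(D')$. Hence $x(D')\ge x$. Finally, $\theta(D,D')\le x$, so (5) applies. ∎

In fact (5) is the only obstruction. The following characterisation covers all instances, and allows any further promise, such as community-disjointness.

**Theorem 5.** *Let $\mathcal D$ be any set of instances with box sizes $\mathbf N$, and let $\lambda:\mathcal D\to[0,\infty]$. Some algorithm has decay rate at least $\lambda(D)$ on every $D\in\mathcal D$ if and only if*

$$\min\big(\lambda(D),\lambda(D')\big)\le-\log\big(1-\theta(D,D')\big)$$

*for all $D,D'\in\mathcal D$ with different modes. In that case, LCF sampling with a suitable decision rule attains these rates.*

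*Proof.* Necessity follows from (5).

For sufficiency, sample by LCF. Among the instances in the finite set $\mathcal D$ that dominate $S(t)$, choose one with the largest value of $\lambda$, and return its mode.

Let $D$ be the true instance, with $\lambda(D)>0$. If the answer is wrong, the chosen instance $D'$ has a different mode and $\lambda(D')\ge\lambda(D)$. The hypothesis then gives $\theta(D,D')\ge x:=1-e^{-\lambda(D)}$. Since $S(t)\le\min(D,D')$, some box has unseen fraction at least $x$. By (2), the probability of this decays at rate at least $\lambda(D)$. ∎

Theorem 5 also shows why Theorem 4 must involve two instances. Its condition holds if $\lambda$ is infinite on one chosen instance and a small positive constant on all the others.

The number of boxes enters (2) only through the initial cost $\mu$. This cost cannot be avoided.

**Theorem 6.** *Let all boxes have the known size $n$, a multiple of 3. Suppose $m\ge3b$, $1\le\Delta\le n/300$ and $0<\delta<4^{-\Delta-1}$. The least budget that ensures $P_e(D)\le\delta$ on all community-disjoint instances with margin at least $\Delta$ is, up to universal constants,*

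$$bn\log\frac n\Delta+\frac n\Delta\log\frac1\delta.$$

The proof is in Appendix A.

## 4. Partially Known Size Setting

Fix integers $\Delta\ge1$ and $n\ge n_0\ge\Delta+2$. The agent is now told only that the margin is at least $\Delta$ and that $\mathbf N$ belongs to a given nonempty set $\mathcal N\subseteq[n_0:n]^b$.

We treat two classes at once. For the class of all such instances, $\|\cdot\|$ denotes the $\ell_1$ norm. For the class of community-disjoint ones, it denotes the $\ell_\infty$ norm. The *minimax rate* is the largest decay rate that one algorithm can guarantee throughout the class.

We assume $m\ge b\lceil n/g\rceil$, where $g=\lfloor(n_0-\Delta)/2\rfloor$. This amounts to $O(b)$ labels when $n_0-\Delta$ is a constant fraction of $n$.

For a vector $s$ of positive integers, let

$$\mathcal N(s)=\{\mathbf N\in\mathcal N:\ \mathbf N\ge s,\ \|\mathbf N-s\|\ge\Delta\}.$$

These are the size vectors under which $\Delta$ members of one community could still be unseen when the counts are $s$. If this set is nonempty, define

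$$v(s)=\max_w\min_{\mathbf N\in\mathcal N(s)}\sum_iw_i\log\frac{N_i}{s_i}=\min_q\max_i\ \mathbb E_{\mathbf N\sim q}\log\frac{N_i}{s_i}.\tag{6}$$

Here $w$ ranges over distributions on the boxes and $q$ over distributions on $\mathcal N(s)$. The two expressions agree by the minimax theorem. Let $V(\mathcal N)$ be the minimum of $v(s)$ over these finitely many $s$. We show that it equals the minimax rate.

### 4.1. Algorithm

Suppose a distribution $w(s)$ on the boxes is given for each count vector $s$. The *tracking rule* first queries every box once. It then proceeds in phases, each of which ends when a new individual appears. In a phase that starts with counts $s$, the $\ell$th query goes to the first box $i$ that has received fewer than $\ell w_i(s)$ queries in that phase. Such a box exists because only $\ell-1$ queries have been made in the phase.

**Lemma 7.** *Fix an instance with sizes $\mathbf N$. Let $\mathcal B$ be a set of count vectors $s\le\mathbf N$, each satisfying $\sum_iw_i(s)\log(N_i/s_i)\ge\lambda\ge0$. Under the tracking rule, the probability that $s(\tau)\in\mathcal B$ for all $\tau\in[b:t]$ decays at rate at least $\lambda$.*

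The proof is in Appendix B.

Our algorithm tracks a maximiser $w(s)$ in (6), with $w(s)$ arbitrary when $\mathcal N(s)$ is empty. It answers with the DSM rule.

**Theorem 8.** *This algorithm has decay rate at least $V(\mathcal N)$ on every instance in the class.*

*Proof.* By (1), an error implies $\|\mathbf N-s(t)\|\ge\Delta$. Counts never decrease, so the true vector $\mathbf N$ belongs to $\mathcal N(s(\tau))$ for all $\tau\in[b:t]$. Apply Lemma 7 with $\mathcal B=\{s:\mathbf N\in\mathcal N(s)\}$ and $\lambda=V(\mathcal N)$. ∎

### 4.2. Lower Bound

**Theorem 9.** *For every algorithm and every $t$, some instance in the class has*

$$P_e(D)\ge\tfrac12e^{-tV(\mathcal N)}.$$

*Hence the minimax rate is exactly $V(\mathcal N)$.*

*Proof.* Take $s$ minimising $v(s)$. If some $s_i<n_0-\Delta$, raise it to $n_0-\Delta$. Every vector of $\mathcal N(s)$ stays in that set, and no term in (6) increases. We may therefore assume $s_i\ge2g$ for all $i$. Let $q$ attain the minimum in (6).

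Number the individuals of each box $1,2,\dots$, and give individual $u$ of box $i$ the label $(i,\lceil u/g\rceil)$. Let $S$ consist of the first $s_i$ individuals of each box $i$. It contains all $g$ members of each community $(i,1)$ and $(i,2)$.

For $\mathbf N\in\mathcal N(s)$, take the first $N_i$ individuals of each box. Choose $\Delta$ of them outside $S$, all from one box in the community-disjoint case. This is possible since $\|\mathbf N-s\|\ge\Delta$. Let $a$ be the box of one chosen individual.

For $l=1,2$, form $D^l(\mathbf N)$ by relabelling the chosen individuals as $(a,l)$. This instance has mode $(a,l)$ and margin $\Delta$. It belongs to the class and dominates $S$.

Let $Q_l$ be the law of $D^l(\mathbf N)$ when $\mathbf N\sim q$. No label can be the mode under both $Q_1$ and $Q_2$. Lemma 3 now applies with $J=2$ and $\lambda=V(\mathcal N)$. Since the class is finite, the last claim follows together with Theorem 8. ∎

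### 4.3. The worth of a census

We now restrict to community-disjoint instances and assume $n_0\le n-\Delta$. Then $\Delta<n/2$, so $\Delta/n\le\rho\le2\Delta/n$. With $u_i=N_i-s_i$, we also have

$$\log\frac{N_i}{s_i}\ge\log\frac n{n-u_i}\ge\frac{u_i}n.\tag{7}$$

We begin with approximately known sizes.

**Proposition 10.** *For $0\le r\le n-n_0$,*

$$V\big([n-r:n]^b\big)=\frac\rho b+\frac{b-1}b\log^+\frac{n-r}{n-\Delta}.$$

*Proof.* Put $\beta=\log^+\frac{n-r}{n-\Delta}\le\rho$. Given $s$ with $\mathcal N(s)$ nonempty, let $w$ be uniform on the boxes with $s_i\le n-\Delta$. For $\mathbf N\in\mathcal N(s)$, each of these boxes has $\log(N_i/s_i)\ge\beta$. By (7), at least one has $\log(N_i/s_i)\ge\rho$. Thus $v(s)\ge\beta+(\rho-\beta)/b$.

For equality, take $s_i=n-\Delta$ for all $i$. Let $q$ give size $n$ to a uniformly random box and size $\max(n-r,n-\Delta)$ to the others. ∎

So the minimax rate is $\rho/b$ with no knowledge beyond the range $[n_0:n]$. It is still $\rho/b$ when every size is known to lie in $[n-\Delta:n]$.

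A *census* is any function $\phi$ on $[n_0:n]^b$ whose value $\phi(\mathbf N)$ is disclosed to the agent. Its minimax rate is $V(\phi)=\min_zV(\phi^{-1}(z))$, where $z$ ranges over the values of $\phi$. Enlarging $\mathcal N$ cannot increase the minimax rate, so Proposition 10 gives

$$\rho/b\le V(\phi)\le\rho.$$

By Theorem 1, disclosing all the sizes attains $\rho$. The next two theorems show how much must be disclosed to obtain an intermediate gain. We first consider totals, such as regional populations or the row and column sums of a table of boxes.

**Theorem 11.** *Let $A$ be a $k\times b$ integer matrix, with $k\le b$, whose row space contains the all-ones vector. Let $\phi(\mathbf N)=A\mathbf N$. There is a positive integer $L$, depending only on $A$, such that whenever $L$ divides $\Delta$,*

$$V(\phi)\le\frac{k\Delta}{b(n-\Delta)}.$$

*If $k$ divides $b$, the totals of $k$ disjoint regions of $b/k$ boxes each give $V(\phi)\ge k\Delta/(bn)$.*

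*Proof.* Consider the polytope

$$P=\{z\in[0,1]^b:\ Az=(k/b)A\mathbf 1\}.$$

Its points satisfy $\sum_iz_i=k$. A vertex has at most $k$ coordinates strictly between 0 and 1, so it must have a coordinate equal to 1.

Let $L$ be a common denominator of the vertices, and put $s=(n-\Delta)\mathbf1$. As $z$ ranges over the vertices, the integer vectors $s+\Delta z$ share one census value, and each exceeds $s$ by $\Delta$ in some box. The point $(k/b)\mathbf1\in P$ is the mean of a distribution on the vertices. Under that distribution,

$$\mathbb E\log\frac{N_i}{s_i}\le\frac{\Delta\,\mathbb Ez_i}{n-\Delta}=\frac{k\Delta}{b(n-\Delta)}.$$

The first claim follows from (6).

For the second, the regional totals and $s$ determine how many individuals are unseen in each region. If $\mathcal N(s)$ is nonempty, some region has at least $\Delta$ unseen. Take $w$ uniform on that region and use (7). ∎

One might hope that a hash or an error-correcting code could locate the incompletely seen box with $O(\log b)$ bits. The next theorem rules this out. Gaining a factor $k$ requires $\Omega(k)$ bits, whatever the encoding, and $O(k)$ bits suffice however large $n/\Delta$ is.

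**Theorem 12.** *Let $1\le k\le b$. Every census with at most $2^k$ values satisfies*

$$V(\phi)\le\frac{2k}b\,\rho.$$

*Some such census satisfies $V(\phi)\ge\dfrac{k\Delta}{53\,bn}\ge\dfrac{k}{106\,b}\,\rho$.*

*Proof.* We prove the first claim here and give the construction in Appendix C.

For each set $F$ of $k$ boxes, let $\mathbf N^F$ equal $n$ on $F$ and $n-\Delta$ elsewhere. Put $\kappa=b/(2k)$. Some family $\mathcal F$ of at least $\binom bk2^{-k}\ge\kappa^k$ such sets shares one census value.

Write $\mathcal F_T$ for the members of $\mathcal F$ that contain $T$. Choose $T$ maximal under inclusion subject to

$$|T|\le k-1\qquad\text{and}\qquad|\mathcal F_T|\ge\kappa^{k-|T|}.$$

The empty set qualifies, so $T$ exists. For every $i\notin T$,

$$|\mathcal F_{T\cup\{i\}}|\le\kappa^{k-|T|-1}\le|\mathcal F_T|/\kappa.$$

The first inequality follows from maximality if $|T|<k-1$. If $|T|=k-1$, it holds because its left side is at most 1.

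Let $s$ equal $n$ on $T$ and $n-\Delta$ elsewhere. Let $q$ be the law of $\mathbf N^F$ for $F$ uniform in $\mathcal F_T$. Each such $F$ has an element outside $T$, so $\|\mathbf N^F-s\|_\infty=\Delta$. The expectation $\mathbb E_q\log(N_i/s_i)$ is zero for $i\in T$ and at most $\rho/\kappa$ otherwise. By (6), $V(\phi)\le\rho/\kappa$. ∎

**Remark.** These gains rely on the mode being concentrated. For the class of all instances, a uniform $w$ gives $V(\mathcal N)\ge\Delta/(bn)$ for every $\mathcal N$. If $b$ divides $\Delta$ and all sizes are known to equal $n$, taking $s_i=n-\Delta/b$ gives $V\le\log\frac{bn}{bn-\Delta}$. In that class, knowing the sizes barely changes the worst-case rate.

## 5. Separated Community Setting

Suppose finally that each box holds exactly one community, which carries the label of the box. Let $d_1>d_2\ge\dots\ge d_b$ be the sorted sizes. Labelled sizes would reveal the answer, so we give the agent this list without saying which box has which size. Define

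$$\gamma_k=\log\frac{d_1}{d_k},\qquad H(D)=\max_{2\le k\le b}\frac k{\gamma_k},\qquad H^-(D)=\max_{2\le k\le b}\frac{k-1}{\gamma_k}.$$

Then $H(D)/2\le H^-(D)\le H(D)$. Without the list, DS-SR has decay rate at least $1/(H(D)\,\overline{\log}\,b)$ by [1, Theorem 6].

### 5.1. Algorithm

Sort the counts as $s_{(1)}\ge\dots\ge s_{(b)}$, and set $d_{b+1}=0$. Let $k$ be the least index with $s_{(k)}>d_{k+1}$. The algorithm tracks the uniform distribution on the $k$ boxes with the largest counts, and answers with the DSM rule.

**Theorem 13.** *This algorithm has decay rate at least $1/H(D)$ for every assignment of the sizes to the boxes.*

*Proof.* If the algorithm errs, no count ever exceeds $d_2$, so $k\ge2$ throughout.

The $k$ selected boxes all have size above $d_{k+1}$. Their sizes are therefore $d_1,\dots,d_k$ in some order. By the minimality of $k$, we have $s_{(i)}\le d_{i+1}$ for $i<k$, and hence also $s_{(k)}\le d_k$. Thus

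$$\sum_iw_i\log\frac{N_i}{s_i}\ge\frac1k\log\frac{d_1d_2\cdots d_k}{(d_2\cdots d_k)\,d_k}=\frac{\gamma_k}k\ge\frac1{H(D)}.$$

Lemma 7 completes the proof. ∎

### 5.2. Lower Bound

**Theorem 14.** *For every algorithm and every $t$, some assignment of the sizes to the boxes has probability of error at least $\frac1b\exp(-t/H^-(D))$.*

The proof is in Appendix D. If an algorithm treats the boxes symmetrically, the bound holds on $D$ itself. So on each individual instance, the decay rate of DS-SR is within a factor $2\,\overline{\log}\,b$ of that of every symmetric algorithm.

The lower bound in [1, Theorem 8] has rate $3/H_2(D)$, where $H_2(D)=\sum_{k\ge2}1/\gamma_k$. It involves a second instance with different sizes, and Theorem 13 shows that such an instance is indispensable. For $d_i=2^{b-i}$, the achievable rate $1/H(D)$ exceeds $3/H_2(D)$ by the unbounded factor $\frac16\sum_{i=1}^{b-1}1/i$.

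## Appendix A. Proof of Theorem 6

For the upper bound, use (3) with $x=\Delta/n$ and $y=x/2$. This gives $P_e(D)\le2^{x\mu}e^{-xt/2}$, where $\mu\le bn(1+\log(n/\Delta))$.

For the lower bound, put $d=n/3$. Let $D^0$ be the tied population in which every box has three communities of its own, each of size $d$. For a box $a$ and $l\in\{1,2\}$, form $D^{a,l}$ by moving $\Delta$ individuals from the third community of box $a$ to its $l$th community. This instance has margin $\Delta$.

Since $\theta(D^{a,1},D^{a,2})=\Delta/n$, inequality (5) forces $t\ge\rho^{-1}\log\frac1{2\delta}$. It remains to rule out

$$t\le\frac{bR}4,\qquad\text{where }R=(n-1)\log\frac n{144\Delta}.$$

Assume this inequality, and put $\tau=\lfloor R\rfloor$. Under $D^0$, some box $a$ has $\mathbb Et_a\le R/4$. Hence $\mathbb P(t_a>\tau)\le1/4$.

Generate in advance an infinite stream of draws for each box. Let $U_j$ count the members of the $j$th community of box $a$ that are absent from the first $\tau$ draws of its stream. Under $D^0$, each $U_j$ has mean

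$$M=d(1-1/n)^\tau\ge de^{-\tau/(n-1)}\ge48\Delta.$$

Its variance is at most $M$, because the indicators of absence are negatively correlated. By Chebyshev's inequality, all three $U_j$ lie in $[M/2,3M/2]$ with probability at least $1-12/M\ge3/4$.

The event $E$ that this happens and $t_a\le\tau$ therefore has probability at least $1/2$. For some $l\in\{1,2\}$, the event $E'=E\cap\{\hat h\ne h(D^{a,l})\}$ has probability at least $1/4$ under $D^0$.

The event $E'$ is determined by the agent's random choices, the other streams, and the record of labels and repeats in the first $\tau$ draws from box $a$. If that box has community sizes $f_1,f_2,f_3$, a record showing $\sigma_j$ distinct members of community $j$ has probability $n^{-\tau}\prod_jf_j!/(f_j-\sigma_j)!$. On $E$, the likelihood ratio of $D^{a,l}$ to $D^0$ is thus

$$\frac{(d+\Delta)!\,(d-\Delta)!}{(d!)^2}\cdot\frac{U_l!}{(U_l+\Delta)!}\cdot\frac{U_3!}{(U_3-\Delta)!}\ \ge\ \Big(\frac{U_3-\Delta}{U_l+\Delta}\Big)^{\Delta}\ \ge\ \Big(\frac{23}{73}\Big)^{\Delta}\ \ge\ 4^{-\Delta}.$$

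So $P_e(D^{a,l})\ge4^{-\Delta-1}>\delta$, a contradiction. Since $n/\Delta\ge300$ and $\delta<1/16$, the two lower bounds on $t$ together have the stated order. ∎

## Appendix B. Proof of Lemma 7

Consider a phase that starts at $s\in\mathcal B$. Let $\ell_i$ be the number of its first $\ell$ queries that are scheduled for box $i$. The rule ensures $\ell_i<\ell w_i(s)+1$ for every $i$. Since $\sum_i\ell_i=\ell$, it follows that $\ell_i\ge\ell w_i(s)-b$.

Given the past, the probability that these $\ell$ queries all return repeats is

$$\prod_i(s_i/N_i)^{\ell_i}\le Ce^{-\lambda\ell},\qquad C=\prod_iN_i^b.$$

Now fix the set of times in $[b+1:t]$ at which a new individual appears. It has at most $N-b$ elements, so there are at most $(t+1)^N$ possibilities. Each one specifies at most $N$ phases, containing at least $t-N$ repeats in total.

Conditioning phase by phase and summing over the possibilities bounds the probability in the lemma by $(t+1)^NC^Ne^{-\lambda(t-N)}$. ∎

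## Appendix C. The construction in Theorem 12

Every census has $V(\phi)\ge\Delta/(bn)$, which suffices for $k\le53$. For larger $k$, let $K=\lfloor k/6\rfloor$, so that $K/8\ge(k-5)/48\ge k/53$. We construct a census with $V(\phi)\ge K\Delta/(8bn)$.

Split the boxes into $K$ nonempty regions of at most $2b/K$ boxes each. For $z\in\mathbb Z^b$, define $\psi(z)\in\mathbb Z^K$ by giving region $R$ the coordinate $\lfloor\frac2\Delta\sum_{i\in R}z_i\rfloor$. Let

$$B=\{y\in\mathbb Z_{\ge0}^K:\ \|y\|_1\le2K\},\qquad |B|=\binom{3K}K\le2^{3K}.$$

Join two distinct vectors of the form $\psi(\mathbf N)$ if their difference lies in $B-B$. This finite graph has maximum degree below $2^{6K}$, so it has a proper colouring with at most $2^{6K}\le2^k$ colours. Let $\phi(\mathbf N)$ be the colour of $\psi(\mathbf N)$.

Fix a colour class $\mathcal N$ and a vector $s$ with $\mathcal N(s)$ nonempty. For $\mathbf N\in\mathcal N(s)$, put $y=\psi(\mathbf N)-\psi(s)\ge0$ and $u_R=\sum_{i\in R}(N_i-s_i)$. Then

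$$|y_R-2u_R/\Delta|<1\qquad\text{for every region }R.\tag{8}$$

Call $\mathbf N$ *near* if $y\in B$. Because the colouring is proper, all near vectors have the same $y$.

If a near vector exists, it has $u_{R^*}\ge\Delta$ for some region $R^*$, so $y_{R^*}\ge2$ by (8). Applying (8) again shows that every near vector has $u_{R^*}>\Delta/2$. If there is no near vector, choose $R^*$ arbitrarily.

Let $w$ be the average of the uniform distribution on all boxes and the uniform distribution on $R^*$. We bound $\sum_iw_i\log(N_i/s_i)$ using (7).

- If $\mathbf N$ is near, the sum is at least $\frac12\cdot\frac K{2b}\cdot\frac\Delta{2n}=\frac{K\Delta}{8bn}$.
- Otherwise $\|y\|_1>2K$, and (8) gives $\sum_Ru_R>K\Delta/2$. The sum is then at least $\frac{K\Delta}{4bn}$.

Hence $v(s)\ge K\Delta/(8bn)$ for every colour class and every such $s$. ∎

## Appendix D. Proof of Theorem 14

Put $\lambda=1/H^-(D)$, and choose $k\ge2$ with $\gamma_k=(k-1)\lambda$. Note that $\gamma_{r+1}\ge r\lambda$ for all $r\in[1:b-1]$. Let $S$ be the separated population with box sizes

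$$(d_2,d_3,\dots,d_k,d_k,d_{k+1},\dots,d_b).$$

For each $l\in[1:k]$ we define a random assignment $Q_l$. Box $l$ and the boxes after $k$ keep their sizes in $S$. The other $k-1$ boxes have sizes $a_1\ge\dots\ge a_{k-1}=d_k$ in $S$, where $a_r\le d_{r+1}$. Put $g_r=\log(d_1/a_r)$, so that $g_r\ge r\lambda$.

Visit these boxes in order, initially holding the size $d_1$. At step $r\le k-2$, toss an independent coin with success probability

$$p_r=\frac\lambda{g_r-(r-1)\lambda}\in(0,1].$$

On success, give the box the size being held and pick up $a_r$. On failure, leave the box with size $a_r$. The last box receives the size held at the end.

The result is a permutation of $d_1,\dots,d_b$. It dominates $S$, because the size held before step $r$ is at least $a_r$. Its mode is one of the visited boxes, so it is neither $l$ nor a box after $k$.

Let $G_r$ be the logarithm of the ratio of $d_1$ to the size held after step $r$, with $G_0=0$. For the box visited at step $r\le k-2$, the quantity $\log(N_i/s_i)$ equals $G_r-G_{r-1}$. Its mean is $p_r(g_r-\mathbb EG_{r-1})$. By induction, this mean is $\lambda$ and $\mathbb EG_r=r\lambda$.

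For the last box the mean is $\gamma_k-\mathbb EG_{k-2}=\lambda$. For the boxes not visited it is zero. Lemma 3 applies with $J=k\le b$. ∎
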